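\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\def\ud{{\rm\,d}}
\def\ii{{\rm i}}
\def\OO{\mathcal{O}}
\def\GG{\mathcal{G}}
\def\CC{\mathcal{C}}
\def\Mul{\mathsf{M}}
\def\abs#1{\left|{#1}\right|}
\def\norm#1{\left\|{#1}\right\|}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{Harmonic polynomial transforms on the sphere, disk and triangle in $\OO(n^2\log n)$ operations at every precision}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that a spherical harmonic expansion of bandwidth $n$ can be converted to and from its bivariate Fourier series with error $\epsilon$, rounding included, in $\OO(n^2\log n)$ arithmetic operations on numbers of $\OO(\log(n/\epsilon))$ bits. The implied constants do not depend on $\epsilon$. The pre-computed data consist of $\OO(n)$ numbers, and an in-place variant needs $\OO(1)$ numbers beyond the array of Fourier coefficients. The bit complexity is $\OO(n\,\Mul(n\log(n/\epsilon)))$, where $\Mul$ is any regular bound on the cost of integer multiplication. The same operation count holds for Zernike polynomials on the disk and for Jacobi polynomials with fixed parameters on the triangle. The proofs reduce each layer of the connection problem to convolutions of total length $\OO(n)$. The constants are large, and the results are theoretical.

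{\em Keywords}: spherical harmonics, connection problem, multiplicative convolution, bit complexity.
\end{abstract}

\section{Introduction}

A spherical harmonic expansion of bandwidth $n$ is also a bivariate trigonometric polynomial. The connection problem asks for its Fourier coefficients, after which the fast Fourier transform (FFT) performs synthesis and analysis. The two-dimensional FFT has two properties that one would like the conversion to share. It takes $\OO(n^2\log n)$ operations whatever the tolerance $\epsilon$, and it attains that tolerance with numbers of $\OO(\log(n/\epsilon))$ bits. To our knowledge, no spherical harmonic transform has been shown to have both.

Algebraic methods have operation counts that are free of $\epsilon$. Driscoll and Healy~\cite{DH} use $\OO(n^2\log^2n)$ operations, and the basis conversions of Bostan, Salvy and Schost~\cite{BSS} cost $\OO(n\log n)$ per layer. These are bounds in exact arithmetic, and the latter method passes through the exponentially ill-conditioned monomial basis. Methods based on approximation avoid that basis, but they pay for each digit: the transform of Rokhlin and Tygert~\cite{RT} takes $\OO(n^2\log n\log(1/\epsilon))$ operations; see also~\cite{Tygert}. At fixed precision, Slevinsky~\cite{S2}, building on~\cite{S1}, lowers the pre-computation and the storage to $\OO(n^{3/2}\log n)$, with an execution time of $\OO(n^2\log^2n)$, and extends the method to bivariate analogues of Jacobi polynomials.

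In this paper, we obtain both properties of the FFT, for all $n$ and $\epsilon$, with $\OO(n)$ storage (Theorem~\ref{theorem:main}). This improves the execution, the pre-computation and the storage in~\cite{S2}, and it removes the factor $\log(1/\epsilon)$ from~\cite{RT}. The independence of $\epsilon$ is the main point, since at fixed precision one can already save storage in~\cite{RT} by rebuilding the data of each layer when they are needed.

The proof has three parts. First, each layer is a Toeplitz matrix followed by a multiplicative convolution. This regroups the generating-function factorization in~\cite{BSS} so that every factor is polynomially bounded in the Chebyshev basis. For Zernike polynomials it is a known integral formula~\cite{Cormack,JD}. Second, the convolution is computed on a graded logarithmic mesh, in the manner of Hackbusch~\cite{Hackbusch}. As in Moroz's work~\cite{Moroz}, the local polynomials have degree $p\asymp\log(n/\epsilon)$, so that a loss of $\OO(p)$ bits is harmless. Third, local polynomials must be moved from one grid to another. General fast interpolation would cost $\OO(\log^2p)$ operations per point, which is of order $\log^2n$ when $p$ is a power of $n$. We show that convolutions of total length $\OO(p)$ suffice for shifted geometric grids of comparable rates. This step combines exponential sums for the Cauchy kernel, as in~\cite{YR}, with the logarithmic sampling of Siegman and Talman~\cite{Siegman,Talman}.

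The argument applies to Jacobi layers with one fixed and one growing parameter, so it also covers the disk and the triangle.

\section{Fundamentals}

\subsection{The connection problem}

For $\abs{m}\le\ell$, let $\tilde P_\ell^m(\cos\theta)$ be the normalized associated Legendre function. It is $\sin^{\abs{m}}\theta$ times a polynomial in $\cos\theta$ of degree $\ell-\abs{m}$, and for fixed $m$ these functions are orthonormal for $\sin\theta\ud\theta$ on $[0,\pi]$. We take the leading coefficients positive; other conventions change only signs. The {\em connection problem} is the conversion between the coefficients $f_\ell^m$ and $g_j^m$ in:
\begin{equation}\label{eq:connection}
\sum_{m=-n}^n\frac{e^{\ii m\varphi}}{\sqrt{2\pi}}\sum_{\ell=\abs{m}}^nf_\ell^m\tilde P_\ell^m(\cos\theta)
=\sum_{m=-n}^n\frac{e^{\ii m\varphi}}{\sqrt{2\pi}}\sum_{j=0}^ng_j^m
\begin{cases}\cos j\theta,&m\text{ even},\\ \sin j\theta,&m\text{ odd}.\end{cases}
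\end{equation}
The terms with a given $m$ form a {\em layer}. In the reverse direction, the input is the Fourier series of such an expansion, given to working precision. We write $T_j$ for Chebyshev polynomials, $P_k^{(\alpha,\beta)}$ for Jacobi polynomials, and $(x)_k$ for the Pochhammer symbol.

\subsection{Arithmetic and convolution length}\label{subsection:length}

Throughout, $n\ge2$, $0<\epsilon\le\frac12$, and $p$ is the least power of two with:
\[
p\ge\max\{4,\log_2(n/\epsilon)\}.
\]
A {\em word} is a complex fixed-point number with $\OO(p)$ bits on each side of the binary point. An {\em operation} is a rounded addition, subtraction, multiplication, division or square root, or a comparison. Unmarked norms are maximum norms and the norms they induce. Note that $n^{\OO(1)}\le2^{\OO(p)}$.

\begin{definition}
An {\em elementary step of length $s$} acts on vectors of at most $s$ entries. Either it multiplies by a diagonal or Hankel matrix whose entries, called {\em factors}, have modulus at most $2^{\OO(p)}$, or it copies, adds, reverses, deletes entries or inserts zeros.

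Let $M$ be a matrix whose dimensions and norm are at most $2^{\OO(p)}$. It has {\em length $\OO(s)$} if, for every constant $C$, the products $Mx$ and $M^\top x$ with $\norm{x}\le1$ can be computed with error at most $2^{-CP}$, where $P=p$, by elementary steps of total length $\OO(s)$. The constants in the total length, the size of the factors and the word size may depend on $C$.
\end{definition}

By the FFT, a step of length $s$ takes $\OO(s\log2s)$ operations and $\OO(s)$ words. Errors in the factors and rounding errors are amplified by at most $2^{\OO(p)}$, so words of $\OO(p)$ bits achieve any accuracy $2^{-Cp}$. The cost of generating the factors is counted in Appendix~\ref{appendix}.

\begin{lemma}\label{lemma:rules}
\begin{enumerate}
\item Let $M$ be computed by an acyclic network of at most $2^{\OO(p)}$ matrices of lengths $\OO(s_i)$, with uniform constants. Suppose that the exact linear map from any vector in the network to any later one has norm at most $2^{\OO(p)}$. Then $M$ has length $\OO(\sum s_i)$.
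\item If $\norm{M}\le2^{\OO(p)}$ and, for every constant $C$, $M$ is within $2^{-Cp}$ of a matrix of length $\OO(s)$, then $M$ has length $\OO(s)$.
\end{enumerate}
\end{lemma}
\begin{proof}
In the network, the error in any vector is the sum of the errors committed earlier, each propagated by an exact map. By induction, all computed vectors have norm at most $2^{\OO(p)}$, and local errors $2^{-C'p}$ give a total error $2^{\OO(p)-C'p}$. Take $C'$ large. The second statement is the triangle inequality.
\end{proof}

The hypothesis in the first statement is automatic for a bounded number of matrices. Toeplitz matrices of dimension $s$ have length $\OO(s)$. So do discrete Fourier and cosine transforms, by Bluestein's identity $2jk=(j+k)^2-j^2-k^2$~\cite{Bluestein}. On monomial coefficients of degree at most $d=\OO(p)$, the shift $q(x)\mapsto q(1+x)$ has length $\OO(d)$, because in the factorization~\cite{ASU}:
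\begin{equation}\label{eq:shift}
\binom kj=\frac{d^j}{j!}\cdot\frac{d^{k-j}}{(k-j)!}\cdot\frac{k!}{d^k},\qquad0\le j\le k\le d,
\end{equation}
all three terms are at most $e^d$.

\section{Removing the precision from the operation count}

Let $\Mul(s)$ bound the time to multiply $s$-bit integers on a multitape Turing machine. We assume that the bound is {\em regular}: $\Mul(s)/s$ is nondecreasing and $\Mul(2s)=\OO(\Mul(s))$.

\begin{theorem}\label{theorem:main}
For inputs of $2$-norm at most one, the connection problem~\eqref{eq:connection} can be solved in either direction with $2$-norm error at most $\epsilon$, rounding included, within each of the following bounds. All implied constants are absolute, and words have $\OO(\log(n/\epsilon))$ bits.
\begin{enumerate}
\item $\OO(n^2\log n)$ operations and $\OO(n)$ words beyond the input and output. This includes a pre-computation of $\OO(n\log n)$ operations and $\OO(n)$ values of elementary functions.
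\item $\OO(n^2\log n)$ operations, no pre-computed data, and $\OO(1)$ words beyond one $(n+1)\times(2n+1)$ array of words that holds the input and then the output.
\item $\OO(n\,\Mul(np))$ steps of a multitape Turing machine, pre-computation included, when the data are listed layer by layer.
\end{enumerate}
\end{theorem}

Table~\ref{table:costs} compares these costs with earlier ones. The proof is completed in \S\ref{subsection:sphere}.

\begin{table}[htbp]
\caption{Costs of spherical harmonic transforms. An asterisk marks a bound for fixed $\epsilon$.}
\label{table:costs}
\begin{center}
\begin{tabular}{llll}
\hline\noalign{\vskip3pt}
Method&Pre-computation&Execution&Storage\\
\noalign{\vskip3pt}\hline\noalign{\vskip3pt}
Rokhlin and Tygert~\cite{RT}&$\OO(n^2\log n)^*$&$\OO(n^2\log n\log(1/\epsilon))$&$\OO(n^2\log n)^*$\\
Slevinsky~\cite{S2}&$\OO(n^{3/2}\log n)^*$&$\OO(n^2\log^2n)^*$&$\OO(n^{3/2}\log n)^*$\\
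Theorem~\ref{theorem:main}, part 1&$\OO(n\log n)$, and $\OO(n)$&$\OO(n^2\log n)$&$\OO(n)$\\
&function values\\
Theorem~\ref{theorem:main}, part 2&none&$\OO(n^2\log n)$&$\OO(1)$\\
\noalign{\vskip3pt}\hline
\end{tabular}
\end{center}
\end{table}

\subsection{A layer as a multiplicative convolution}

A linear functional $\mu$ on polynomials in $s$ defines the {\em multiplier}:
\[
(\Lambda_\mu g)(r)=\mu\big(s\mapsto g(rs)\big),\quad\text{so that}\quad\Lambda_\mu r^j=\mu(s^j)r^j.
\]
Fix $\alpha,\beta>-1$, and define polynomials $V_\ell$ by:
\begin{equation}\label{eq:V}
\sum_{\ell\ge0}V_\ell(r)z^\ell=\frac{(1+z^2)^{-\alpha-\beta}}{1-2rz+z^2}
=\frac{(1+z^2)^{-\alpha-\beta}}{1-z^2}\Big(T_0(r)+2\sum_{\ell\ge1}T_\ell(r)z^\ell\Big).
\end{equation}
The polynomial $V_\ell$ has degree $\ell$ and the parity of $\ell$. Up to degree $n$, the conversions between $(V_\ell)$ and $(T_0,2T_1,2T_2,\ldots)$ are triangular Toeplitz matrices, with entries at most $n^{\OO(1)}$ in both directions.

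\begin{theorem}\label{theorem:factor}
Let $m\ge0$ be an integer, $\rho=\alpha+\beta+m+1$ and $\gamma_k=(\rho)_k/(\beta+m+1)_k$. Define $\mu$ by:
\begin{equation}\label{eq:mu}
\mu(V_{m+2k})=\gamma_k\frac{(\alpha+1)_k}{k!}\quad\text{for }k\ge0,\qquad\mu(V_\ell)=0\quad\text{for all other }\ell.
\end{equation}
Then:
\begin{equation}\label{eq:factor}
\Lambda_\mu V_{m+2k}=\gamma_k\,r^mP_k^{(\alpha,\beta+m)}(2r^2-1).
\end{equation}
\end{theorem}
\begin{proof}
The hypergeometric form of the Jacobi polynomials~\cite[\S18.5]{DLMF} gives:
\begin{equation}\label{eq:hyper}
\gamma_kP_k^{(\alpha,\beta+m)}(2r^2-1)=\sum_{j=0}^k\frac{(-1)^{k-j}(\rho)_{k+j}}{(\beta+m+1)_j\,j!\,(k-j)!}r^{2j}.
\end{equation}
The series~\eqref{eq:V} equals $\sum_i(2rz)^i(1+z^2)^{-\alpha-\beta-1-i}$. Hence the coefficient of $r^{m+2j}$ in $V_{m+2k}$ is $2^{m+2j}(-1)^{k-j}(\rho+2j)_{k-j}/(k-j)!$. Since $(\rho)_{k+j}=(\rho)_{2j}(\rho+2j)_{k-j}$, Eq.~\eqref{eq:factor} holds for the functional with:
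\[
\mu(s^{m+2j})=\frac{(\rho)_{2j}}{2^{m+2j}\,j!\,(\beta+m+1)_j},\qquad j\ge0,
\]
that vanishes on all other monomials. This functional annihilates $V_\ell$ when $\ell<m$ or $\ell-m$ is odd. Setting $r=1$ in Eq.~\eqref{eq:factor} gives the remaining values in Eq.~\eqref{eq:mu}, so it is the functional in the statement.
\end{proof}

The moments $\mu(s^j)$ vary exponentially with $m$. In contrast, $\gamma_k=\prod_{j<k}(1+\alpha/(\beta+m+1+j))$, so the values~\eqref{eq:mu}, and with them the values $\mu(T_\ell)$, are polynomially bounded uniformly in $m$. The next two sections show how to apply such a multiplier in the Chebyshev basis.

\section{Interpolation between geometric grids}

For complex $\delta$ with $\abs{\delta}\le1$, let $\phi_\delta(s)=(e^{\delta s}-1)/\delta$, with $\phi_0(s)=s$. The {\em geometric grid} with base $c$, scale $\sigma\ne0$ and rate $\delta$ is:
\[
\GG_L(c,\sigma,\delta)=\big(c+\sigma\phi_\delta(j/L)\big)_{0\le j<L}.
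\]
We omit the subscript when $L=p$. All rates below are zero or at least $2^{-\OO(p)}$ in modulus. A grid with base $c'$ and scale $\sigma'$ is {\em within reach} of this one if $\abs{c'-c}+\abs{\sigma'}=\OO(\abs{\sigma})$. The {\em interpolation matrix} from a grid of $L$ points to another grid maps the values of every polynomial of degree less than $L$ on the first to its values on the second.

\begin{lemma}\label{lemma:Lagrange}
If $\deg q<L$ and $\abs{q}\le1$ on $\GG_L(c,\sigma,\delta)$, then:
\begin{equation}\label{eq:Lagrange}
\abs{q(y)}\le\big[200\,(1+\abs{y-c}/\abs{\sigma})\big]^L.
\end{equation}
Furthermore, there is an absolute constant $R$ such that, if $u$ is entire and $q$ interpolates $u$ at $l/L$, $0\le l<L$, then:
\begin{equation}\label{eq:equispaced}
\max_{\abs{s}\le2}\abs{u(s)-q(s)}\le2^{2-L}\max_{\abs{s}\le R}\abs{u(s)}.
\end{equation}
\end{lemma}
\begin{proof}
Take $c=0$ and $\sigma=1$. On $[0,1]$ we have $\abs{\phi_\delta'}<3$ and $\operatorname{Re}\phi_\delta'\ge e^{-1}\cos1>\frac16$. The nodes therefore satisfy $\abs{x_j}\le3$ and:
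\[
\prod_{i\ne j}\abs{x_j-x_i}\ge\frac{j!\,(L-1-j)!}{(6L)^{L-1}}\ge(12e)^{-L}.
\]
Lagrange's formula bounds $\abs{q(y)}$ by $L(12e)^L(\abs{y}+3)^L$, which gives Eq.~\eqref{eq:Lagrange}. On $\abs{s}\le2$, the Taylor polynomial of $u$ of degree $L-1$ has error at most $2(2/R)^L\max_{\abs{s}\le R}\abs{u}$. The interpolation error is at most $1+600^L$ times as large, so $R=2400$ suffices.
\end{proof}

\subsection{Changing the base and the scale}

Let $\psi_\delta(s)=\int_0^s\phi_\delta$. Expanding the exponentials gives:
\begin{equation}\label{eq:Bluestein}
\phi_\delta(s)\phi_\delta(s')=\psi_\delta(s+s')-\psi_\delta(s)-\psi_\delta(s').
\end{equation}
For $\delta=0$ this is Bluestein's identity. For $\delta\ne0$ it is the observation behind~\cite{Siegman,Talman}, normalized so that every term stays bounded as $\delta\to0$.

\begin{lemma}\label{lemma:samerate}
Let $Q,Q'=\OO(p)$ be powers of two, and let $\GG_{Q'}(c',\sigma',\delta)$ be within reach of $\GG_Q(c,\sigma,\delta)$. The interpolation matrix from the latter grid to the former has length $\OO(p)$, uniformly in $\delta$.
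\end{lemma}
\begin{proof}
Normalize so that $c=0$ and $\sigma=1$, and write $\phi=\phi_\delta$, $x_j=\phi(j/Q)$ and $y_i=c'+\sigma'\phi(i/Q')$. Suppose first that, for one choice of sign:
\begin{equation}\label{eq:separated}
\pm\operatorname{Re}\big[(y_i-x_j)\phi(1)\big]\ge1\quad\text{for all }i,j.
\end{equation}
Then $\frac13\le\abs{y_i-x_j}=\OO(1)$. With $W(y)=\prod_j(y-x_j)$, the interpolation matrix is:
\begin{equation}\label{eq:barycentric}
\diag\big(W(y_i)\big)\left[\frac1{y_i-x_j}\right]\diag\big(1/W'(x_j)\big).
\end{equation}
The diagonal entries are at most $2^{\OO(p)}$, so it remains to treat the Cauchy matrix.

Let $w=y_i-x_j$ and $\Xi=\pm C_1p$, with the sign in Eq.~\eqref{eq:separated}. Then:
\[
\int_0^1\Xi\,\phi'(s)e^{-\Xi w\phi(s)}\ud s=\frac{1-e^{-\Xi w\phi(1)}}w
\]
differs from $1/w$ by at most $3e^{-C_1p}$. The integrand is entire, and on $\abs{s}\le R$ it is at most $2^{\OO(p)}$, with a constant that depends on $C_1$. Let $L=C_2p\ge Q,Q'$ be a power of two, and let $\omega_l$ be the weights of the interpolatory quadrature rule on $[0,1]$ with nodes $l/L$, $0\le l<L$. By Eq.~\eqref{eq:Lagrange}, $\abs{\omega_l}\le400^L$. Given $C$, choose first $C_1$ and then $C_2$ large. Eq.~\eqref{eq:equispaced} yields, with $\xi_l=\phi(l/L)$:
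\[
\abs{\frac1{y_i-x_j}-\sum_{l<L}e^{-\Xi\sigma'\phi(i/Q')\xi_l}\cdot\omega_l\,\Xi\,\phi'(l/L)e^{-\Xi c'\xi_l}\cdot e^{\Xi\xi_l\phi(j/Q)}}\le2^{-Cp}.
\]
The sum is a product of three matrices, and the middle one is diagonal. Since $Q$ and $Q'$ divide $L$, the outer ones are submatrices of $[\exp(\zeta\phi(k/L)\phi(l/L))]_{k,l<L}$ with $\zeta=\OO(p)$. By Eq.~\eqref{eq:Bluestein}, this is a Hankel matrix between two diagonal matrices, all with entries at most $2^{\OO(p)}$. Lemma~\ref{lemma:rules} finishes the separated case.

In general, pass through the grid $\GG_Q(D/\phi(1),1,\delta)$ with a large constant $D$. Both interpolations then satisfy Eq.~\eqref{eq:separated}, with opposite signs.
\end{proof}

\subsection{Changing the rate}

\begin{theorem}\label{theorem:rate}
Let $\delta,\delta'\ne0$, and let $\GG(c',\sigma',\delta')$ be within reach of $\GG(c,\sigma,\delta)$. The interpolation matrix from the latter grid to the former has length $\OO\big(p\,(1+\abs{\log\abs{\delta'/\delta}})\big)$.
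\end{theorem}
\begin{proof}
By normalization and Lemma~\ref{lemma:samerate}, it suffices to pass from $\GG(0,1,\delta)$ to $\GG(0,1,\delta')$. Suppose first that $\lambda=\delta'/\delta$ satisfies $\frac12\le\abs{\lambda}\le2$. Let $\deg q<p$ and $\abs{q}\le1$ on the first grid. By Eq.~\eqref{eq:Lagrange}, the entire function $u=q\circ\phi_\delta$ is at most $2^{\OO(p)}$ on $\abs{s}\le R$. Let $L=C_2p$ be a power of two, and use Lemma~\ref{lemma:samerate} three times.
\begin{enumerate}
\item Interpolate $q$ to $\GG_L(0,1,\delta)$. This gives $u(l/L)$ for $l<L$.
\item Interpolate these values from $\GG_L(0,1,0)$ to $\GG(0,\lambda,0)$. By Eq.~\eqref{eq:equispaced}, this gives $u(\lambda j/p)$ with error $2^{\OO(p)-L}$.
\item Since $\phi_\delta(\lambda s)=\lambda\phi_{\delta'}(s)$, these are the values of $q$ on $\GG(0,\lambda,\delta')$. Interpolate them to $\GG(0,1,\delta')$.
\end{enumerate}
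The last matrix has norm $2^{\OO(p)}$ independently of $L$, so a large $C_2$ gives any accuracy $2^{-Cp}$.

In general, join $\delta$ to $\delta'$ by $\OO(1+\abs{\log\abs{\delta'/\delta}})$ rates in the unit disk whose consecutive ratios have modulus in $[\frac12,2]$. A product of consecutive interpolation matrices in this chain is again an interpolation matrix between grids of base $0$ and scale $1$. Its norm is at most $800^p$, so Lemma~\ref{lemma:rules} applies.
\end{proof}

\subsection{Chebyshev points}

With $z=e^{\ii\theta}$, the map from $z$ to $\cos\theta$ splits into affine maps, reciprocals and one square:
\[
X_1=1+z,\qquad X_2=\frac2{X_1}-1,\qquad X_3=1-X_2^2=\frac{4z}{X_1^2},\qquad\cos\theta=\frac2{X_3}-1.
\]
Such decompositions are used on coefficients in~\cite{Pan,BSS}. If $\deg q\le d$, then:
\begin{equation}\label{eq:chain}
q_3(X)=X^dq(2/X-1),\qquad q_2(X)=q_3(1-X^2),\qquad q_1(X)=X^{2d}q_2(2/X-1)
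\end{equation}
are polynomials of degree at most $2d$, and $q_1(1+z)=(4z)^dq(\cos\theta)$. We use them on values. The letter $A$ denotes an absolute constant that may change from line to line.

\begin{theorem}\label{theorem:cosine}
Let $2^{-\OO(p)}\le h\le1$, $h\le\vartheta\le\pi/2$ and $\delta\ne0$. Suppose that $\theta_0$ is real and, with absolute constants:
\[
\abs{\theta_0-\vartheta}=\OO(h),\qquad\abs{\sigma}\asymp h\vartheta,\qquad\abs{c-\cos\vartheta}=\OO(h\vartheta).
\]
There is an invertible $p\times p$ matrix $B$ that maps the values of every polynomial of degree less than $p/2$ at $\cos(\theta_0+hj/p)$, $0\le j<p$, to its values on $\GG(c,\sigma,\delta)$. Both $B$ and $B^{-1}$ have norm at most $A^p$ and length:
\[
\OO\big(p\,(1+\abs{\log\vartheta}+\abs{\log\abs{\delta/h}})\big).
\]
\end{theorem}
\begin{proof}
Take $d=p/2-1$. Let $c_k$ and $\delta_k$ be the values of $X_k$ and $\frac h4X_k^{-1}\frac{{\rm d}X_k}{{\rm d}\theta}$ at $\theta=\vartheta$. Explicitly:
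\[
\abs{\delta_1}=\frac h{8\cos(\vartheta/2)},\qquad\delta_2=\frac h{4\sin\vartheta}\le\frac\pi8,\qquad\delta_3=\frac h4\tan\frac\vartheta2.
\]
Let $\Gamma_k=(c_ke^{\delta_kj/p})_{j<p}=\GG(c_k,c_k\delta_k,\delta_k)$. Applying the maps pointwise, the chain rule gives:
\begin{align*}
2/\Gamma_1-1&=\GG(c_2,c_2\delta_2,-\delta_1),\\
1-\Gamma_2^2&=\GG(c_3,c_3\delta_3,2\delta_2),\\
2/\Gamma_3-1&=\GG(\cos\vartheta,-\tfrac h4\sin\vartheta,-\delta_3).
\end{align*}
Define $B$ by the following steps.
\begin{enumerate}
\item Multiply the data by $(4z)^d$. This gives $q_1$ on $\GG(1+e^{\ii\theta_0},\ii he^{\ii\theta_0},\ii h)$. Interpolate to $\Gamma_1$.
\item Divide by $X^{2d}$, $X\in\Gamma_1$. This gives $q_2$ on $2/\Gamma_1-1$. Interpolate to $\Gamma_2$.
\item The result is $q_3$ on $1-\Gamma_2^2$. Interpolate to $\Gamma_3$.
\item Divide by $X^d$, $X\in\Gamma_3$. This gives $q$ on $2/\Gamma_3-1$. Interpolate to $\GG(c,\sigma,\delta)$.
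\end{enumerate}
In each interpolation the two grids are within reach of each other, and the inverse is the opposite interpolation. The points of $\Gamma_1$ and $\Gamma_3$ have modulus $\asymp1$. The norm bounds follow from Eq.~\eqref{eq:Lagrange}. The rates have the orders $h$, $h/\vartheta$, $h\vartheta$ and $\abs{\delta}$, so the lengths follow from Theorem~\ref{theorem:rate}.
\end{proof}

\section{Multipliers in the Chebyshev basis}

\begin{theorem}\label{theorem:multiplier}
Suppose that $\abs{\mu(T_k)}\le2^{\OO(p)}$ for $k\le n$. Then the matrix of $\Lambda_\mu$ in the basis $T_0,\ldots,T_n$ has length $\OO(n)$. The factors that depend on $\mu$ are obtained from $(\mu(T_k))_{k\le n}$ by a matrix of length $\OO(n)$ that is independent of $\mu$.
\end{theorem}

The proof occupies this section. If $p>n$, the words are long enough for the monomial basis. Let $M$ convert monomial coefficients to Chebyshev coefficients. By Eq.~\eqref{eq:chain} with $d=n$, both $M$ and $M^{-1}$ consist of a bounded number of shifts~\eqref{eq:shift}, diagonal scalings by at most $2^{\OO(n)}$, and rearrangements of entries. They therefore have length $\OO(n)$. The theorem follows from $\Lambda_\mu=M\diag(\mu(s^j))M^{-1}$ and $(\mu(s^j))=M^\top(\mu(T_k))$.

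Now let $p\le n$. Let $\kappa$ be a large constant, let $N$ be the least power of two with $N\ge\kappa n$, and put:
\[
K=N/p=2^J,\qquad h=\frac\pi{2K},\qquad x_i=\cos\frac{(i+\frac12)h}p,\quad0\le i<N.
\]
The points $\pm x_i$ are the zeros of $T_{2N}$. Multipliers preserve parity, so we may assume that $g$ is even or odd. Discrete orthogonality gives:
\begin{equation}\label{eq:discrete}
(\Lambda_\mu g)(x_i)=\sum_{j<N}g(x_ix_j)v_j,\qquad v_j=v(x_j)\pm v(-x_j),
\end{equation}
where the sign is the parity of $g$ and $2Nv=\mu(T_0)+2\sum_{k=1}^n\mu(T_k)T_k$. In particular, $\sum_j\abs{v_j}\le2^{\OO(p)}$ independently of $\kappa$. Cosine transforms compute the $v_j$ and convert between coefficients and values at the $x_i$. It remains to evaluate the sums~\eqref{eq:discrete} from the values $g(x_i)$.

We normalize $\abs{g}\le1$ on $[-1,1]$ and call a quantity {\em negligible} if it is at most $A^p\kappa^{-p/2}$. The constant $A$, and the constants in all geometric comparisons below, are independent of $\kappa$.

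\subsection{Partition}

The local length scale of $g$ at $r\in[0,1]$ is:
\[
\Delta(r)=K^{-1}\big(\sqrt{1-r}+K^{-1}\big),\qquad\Delta(\cos\theta)\asymp h(\theta+h).
\]

\begin{lemma}\label{lemma:local}
Let $r_0\in[0,1]$, and let $D\le\kappa/2$ be an absolute constant. On $\abs{r-r_0}\le D\Delta(r_0)$, the polynomial $g$ differs negligibly from a polynomial of degree less than $p/2$.
\end{lemma}
\begin{proof}
Write $r_0=\cos\theta_0$ with $0\le\theta_0\le\pi/2$, and $r=\cos\zeta$ with $y=\abs{\operatorname{Im}\zeta}$. In:
\[
\abs{r-r_0}=2\abs{\sin\tfrac{\zeta+\theta_0}2}\abs{\sin\tfrac{\zeta-\theta_0}2},
\]
both sines are at least $y/2$ in modulus. The real parts of their arguments differ by $\theta_0$, so one of them is also at least $\sin(\theta_0/2)=\sqrt{(1-r_0)/2}$. Hence $\abs{r-r_0}\ge\frac y4(y+\sqrt{1-r_0})$, and $y\le4\kappa/K$ on the disk $\abs{r-r_0}\le\kappa\Delta(r_0)$. Bernstein's inequality gives $\abs{g}\le e^{ny}\le e^{4p}$ there. By Cauchy's estimates, the Taylor polynomial of degree $p/2-1$ has error at most $2e^{4p}(D/\kappa)^{p/2}$ on the smaller disk.
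\end{proof}

Write $r=2^{-t}$. For the {\em levels} $-J<a\le J$, put:
\[
\lambda_a=2^a/K,\qquad\tau_a=\begin{cases}4^a,&a\le0,\\a+1,&a\ge0,\end{cases}
\]
and set $\tau_{-J}=0$. Both $\tau_{a-1}$ and $\tau_a$ are multiples of $\lambda_a$. A {\em panel} of level $a$ is an interval $[t_0,t_0+\lambda_a)$, where $t_0\ge0$ is a multiple of $\lambda_a$. Its nodes are $t_0+j\lambda_a/p$, $0\le j<p$. In the variable $r$, they form the grid $\GG(2^{-t_0},2^{-t_0}\delta,\delta)$ with $\delta=-\lambda_a\ln2$. Interpolation on a panel always means interpolation by a polynomial in $r$.

The {\em leaves} of level $a$ are the panels of level $a$ in $[\tau_{a-1},\tau_a)$. There are at most $K2^{-\abs{a}}$ of them. The leaves of all levels tile $\frac1{2K}<r\le1$, and we let $Y$ be the set of their nodes. For $\tau_{a-1}\le t\le\tau_a$ we have:
\begin{equation}\label{eq:scale}
2^{-t}\lambda_a\asymp\Delta(2^{-t}),
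\end{equation}
because both sides have the order $2^a/K$ if $a\le0$ and $1/K$ if $a>0$. The left side decreases with $t$ and the right side increases, so:
\begin{equation}\label{eq:scale2}
2^{-t}\lambda_a=\OO(\Delta(2^{-t}))\quad\text{for all }t\ge\tau_{a-1}.
\end{equation}

\begin{lemma}\label{lemma:transfer}
There are matrices $S$ and $S'$, of norm at most $A^p$ and length $\OO(N)$, with the following property. For every polynomial of degree at most $n$ bounded by one on $[-1,1]$, $S$ maps the values on $Y$ to the values at the $x_i$, and $S'$ does the reverse, both with negligible error.
\end{lemma}
\begin{proof}
Divide the $x_i$ into $K$ blocks of $p$ consecutive points. The $k$th block has its angles in $[\vartheta-h,\vartheta]$, where $\vartheta=kh$. Call it a neighbour of a leaf if the closure of the leaf contains $r=\max\{\cos\theta,\frac1{2K}\}$ for some $\theta$ in this interval. Every block and every leaf has a neighbour.

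By Eq.~\eqref{eq:scale}, the grid of a neighbouring leaf has scale $\asymp h\vartheta$ and base within $\OO(h\vartheta)$ of $\cos\vartheta$. The intervals $(\cos\vartheta,\cos(\vartheta-h))$ are disjoint and have length $\asymp h\vartheta$, so a leaf has $\OO(1)$ neighbours. Theorem~\ref{theorem:cosine} applies to every pair of neighbours. Define $S$ by applying $B^{-1}$ from the first neighbour of each block, and $S'$ by applying $B$ from the first neighbour of each leaf. These matrices have norm at most $A^p$ and are exact in degree less than $p/2$, so Lemma~\ref{lemma:local} bounds the errors.

At level $a$, we have $\vartheta\asymp\min\{1,2^a\}$ and $\abs{\delta}/h\asymp2^a$. The total length is therefore $\OO\big(\sum_aK2^{-\abs{a}}p\,(1+\abs{a})\big)=\OO(N)$.
\end{proof}

For $\abs{s}\le1$, the polynomial $r\mapsto g(rs)$ is also bounded by one on $[-1,1]$. Using Lemma~\ref{lemma:transfer} in each variable gives:
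\begin{equation}\label{eq:SGS}
[g(x_ix_j)]_{i,j<N}\approx S\,[g(yy')]_{y,y'\in Y}\,S^\top,
\end{equation}
where $\approx$ means that every entry of the difference is negligible.

\subsection{Convolve}

Let $Z_a$ be the set of nodes of all panels of level $a$ in $[0,\tau_a)$. It is equispaced in $t$, and:
\begin{equation}\label{eq:count}
\sum_a\abs{Z_a}=p\sum_a\frac{\tau_a}{\lambda_a}\le N\sum_{a\le0}2^a+N\sum_{a>0}\frac{a+1}{2^a}=5N.
\end{equation}
Let $E_a$ map values on $Z_a$ to values on $Y$ as follows. At a node with $t<\tau_a$, it evaluates the interpolant on the panel of level $a$ that contains $t$. At the other nodes it returns zero. For $t,t'\in Z_a$, define:
\[
H_a(t,t')=\begin{cases}g(2^{-t-t'}),&\max\{t,t'\}\ge\tau_{a-1},\\0,&\text{otherwise}.\end{cases}
\]

\begin{lemma}\label{lemma:levels}
We have $[g(yy')]_{y,y'\in Y}\approx\sum_aE_aH_aE_a^\top$, and each entry receives a contribution from only one level.
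\end{lemma}
\begin{proof}
Let $y=2^{-t}$ and $y'=2^{-t'}$. Since $\tau_{a-1}$ and $\tau_a$ are endpoints of panels of level $a$, only the level with $\tau_{a-1}\le\max\{t,t'\}<\tau_a$ contributes. Its contribution is the tensor-product interpolant of $g(rr')$ on two panels, whose left endpoints satisfy $t_0+t_0'\ge\tau_{a-1}$. By Eq.~\eqref{eq:scale2}, on these panels $rr'$ stays within $\OO(\Delta(r_0))$ of $r_0=2^{-t_0-t_0'}$. By Lemma~\ref{lemma:local}, $g(rr')$ differs negligibly from $q(rr')$ for some $q$ of degree less than $p/2$. Tensor-product interpolation reproduces $q(rr')$ and has norm at most $A^p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:multiplier} for $p\le n$]
By Eq.~\eqref{eq:SGS} and Lemma~\ref{lemma:levels}, the sums~\eqref{eq:discrete} are approximated by:
\begin{equation}\label{eq:algorithm}
S\sum_aE_aH_aw_a,\qquad w_a=E_a^\top S^\top(v_j)_{j<N}.
\end{equation}
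We evaluate this expression in three parts.

{\em The matrices $E_a$.} Let $F_a$ copy the values on the leaves of level $a$ from $Z_a$ to $Y$. Let $U_a$ map values on $Z_a$ to values on $Z_{a-1}$, by interpolating from each panel in $[0,\tau_{a-1})$ to its two halves. Since interpolation reproduces polynomials:
\[
E_a=F_a+E_{a-1}U_a,\qquad E_{1-J}=F_{1-J}.
\]
Thus a sum $\sum_aE_au_a$ is computed in one sweep from $a=J$ downwards, and the transposed sweep computes all the $w_a$. By Theorem~\ref{theorem:rate}, $U_a$ has length $\OO(\abs{Z_a})$. Any product of consecutive matrices $U_a$ evaluates the interpolant of a panel at points of that panel, so its norm is at most $A^p$. By Lemma~\ref{lemma:rules} and Eq.~\eqref{eq:count}, the sweep has length $\OO(N)$.

{\em The entries of $H_a$.} These are values of $g$ on the panels of level $a$ in $[\tau_{a-1},2\tau_a)$. Let $\tilde g$ be the piecewise polynomial that interpolates the vector $S'(g(x_i))$ on each leaf. Extend it to $0\le r\le\frac1{2K}$ by the polynomial of the last leaf, which is $\frac1{2K}<r\le\frac1K$. By Lemmas~\ref{lemma:Lagrange}, \ref{lemma:local} and~\ref{lemma:transfer}, $\tilde g-g$ is negligible on $[0,1]$. We use $\tilde g$ in place of $g$ in $H_a$, which changes the matrix in Lemma~\ref{lemma:levels} negligibly.

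At level $J$, the panels have unit length, and we interpolate from the last leaf successively to the next $J+1$ panels. At level $a<J$, the panels in $[\tau_{a-1},\tau_a)$ are leaves. Those in $[\tau_a,2\tau_a)$ are halves of panels already treated at level $a+1$, on each of which $\tilde g$ is a single polynomial. In all, there are $\OO(K)$ interpolations of length $\OO(p)$. Every composite of them interpolates from a panel to a grid within its reach, and so has norm at most $A^p$. This sweep also has length $\OO(N)$.

{\em The products $H_aw_a$.} The nonzero part of $H_a$ consists of two rectangular Hankel blocks: the rows $t\ge\tau_{a-1}$, and the remaining rows restricted to the columns $t'\ge\tau_{a-1}$. For fixed $w_a$, each block product is a Toeplitz matrix, built from $w_a$, applied to the samples of $\tilde g$. The total length is $\OO(N)$ by Eq.~\eqref{eq:count}.

Together with the cosine transforms, these parts form a matrix of length $\OO(N)=\OO(n)$ acting on the coefficients of $g$. It differs from $\Lambda_\mu$ by at most $2^{\OO(p)}\kappa^{-p/2}$, where the constant in the exponent is independent of $\kappa$. A large constant $\kappa$ gives any accuracy $2^{-Cp}$, and Lemma~\ref{lemma:rules} applies. The only factors that depend on $\mu$ are the entries of the $w_a$, and they were obtained by a cosine transform, $S^\top$ and one sweep.
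\end{proof}

\section{Harmonic polynomials in two dimensions}

\subsection{Jacobi layers}

Fix $\alpha,\beta>-1$, known to working precision. Let $\nu$ be the probability measure on $[0,1]$ proportional to $(1-r^2)^\alpha r^{2\beta+1}\ud r$. For each $m\ge0$, with $\rho=\alpha+\beta+m+1$ as before, the polynomials:
\begin{equation}\label{eq:R}
R_k^m(r)=\frac{r^mP_k^{(\alpha,\beta+m)}(2r^2-1)}{\sqrt{h_{k,m}}},\qquad
h_{k,m}=\frac{(\alpha+1)_k}{k!}\,\frac{(\beta+1)_{k+m}}{(\alpha+\beta+2)_{k+m}}\,\frac{k+\rho}{2k+\rho},
\end{equation}
are orthonormal in $L^2(\nu)$~\cite[\S18.3]{DLMF}. The last fraction is read as one when $k=0$.

\begin{theorem}\label{theorem:Jacobi}
Let $0\le m\le n$. The following maps have length $\OO(n)$, with constants that depend on $\alpha$ and $\beta$ but not on $m$, $n$ or $p$:
\begin{enumerate}
\item the map $\CC$ from $(f_k)_{m+2k\le n}$ to the Chebyshev coefficients of $\sum_kf_kR_k^m$;
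\item the map from the Chebyshev coefficients of a polynomial $f$, of degree at most $n$ and with the parity of $m$, to $(\int fR_k^m\ud\nu)_{m+2k\le n}$.
\end{enumerate}
The factors that depend on $m$ are generated by $\OO(n)$ operations and elementary steps of total length $\OO(n)$.
\end{theorem}
\begin{proof}
Suppose that $\rho\ne0$. The number $\gamma_k$ and the first two fractions in $h_{k,m}$ are products whose $j$th terms are $1+\OO(1/j)$ and are bounded away from zero. Thus $\abs{\gamma_k}$ and $h_{k,m}$ lie between $n^{-\OO(1)}$ and $n^{\OO(1)}$, and running products compute them in $\OO(n)$ operations. By Theorem~\ref{theorem:factor}, $\CC$ consists of a diagonal scaling, the Toeplitz conversion from $(V_\ell)$ to the Chebyshev basis, and $\Lambda_\mu$. The values $\mu(T_\ell)$ follow from Eq.~\eqref{eq:mu} by the inverse Toeplitz conversion, and are at most $n^{\OO(1)}$. Theorem~\ref{theorem:multiplier} applies.

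If $\rho=0$, then $m=0$ and $\alpha+\beta=-1$. We first raise $\alpha$ by one, using $2kP_k^{(\alpha,\beta)}=kP_k^{(\alpha+1,\beta)}-(k+\beta)P_{k-1}^{(\alpha+1,\beta)}$ for $k\ge1$, and then proceed as above.

The second map is $\CC^\top G$, where for $i\equiv j\equiv m\pmod2$:
\[
G_{ij}=\int T_iT_j\ud\nu=\tfrac12\big(\nu_{(i+j)/2}+\nu_{\abs{i-j}/2}\big),\qquad\nu_k=\int T_{2k}\ud\nu.
\]
This matrix is Hankel plus Toeplitz, with entries at most one. We have $\nu_0=1$ and $\nu_1=(\beta-\alpha)/(\alpha+\beta+2)$. Integration by parts in $x=2r^2-1$ gives the recurrence~\cite{PB}:
\[
(k+\alpha+\beta+2)\nu_{k+1}=2(\beta-\alpha)\nu_k+(k-\alpha-\beta-2)\nu_{k-1}.
\]
Step $k$ amplifies errors by at most $1+\OO(1/k)$, so the recurrence loses $\OO(\log n)$ bits.
\end{proof}

\subsection{The sphere}\label{subsection:sphere}

\begin{proof}[Proof of Theorem~\ref{theorem:main}]
For $m\ge0$ and $e\in\{0,1\}$, take $(\alpha,\beta)=(e-\frac12,0)$. Then:
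\begin{equation}\label{eq:sphere}
\tilde P_{m+2k+e}^{\pm m}(\cos\theta)=(-1)^k\sqrt{e+\tfrac12}\,\cos^e\theta\,R_k^m(\sin\theta).
\end{equation}
Indeed, the right sides are orthonormal, and each is $\sin^m\theta$ times a polynomial in $\cos\theta$ of degree $2k+e$ with positive leading coefficient. A layer is therefore $q_0(\sin\theta)+\cos\theta\,q_1(\sin\theta)$, where $q_0$ and $q_1$ have the parity of $m$. Theorem~\ref{theorem:Jacobi} converts between the $f_\ell^m$ and the Chebyshev coefficients of $q_0$ and $q_1$.

With $\chi=\frac\pi2-\theta$, we have $T_j(\sin\theta)=\cos j\chi$ and $2\cos\theta\,T_j(\sin\theta)=\sin(j+1)\chi-\sin(j-1)\chi$. The two parts of the layer thus occupy frequencies of opposite parity. Their Fourier coefficients are obtained by signs and differences, and the reverse conversion uses cumulative sums, which are Toeplitz. Hence each layer has length $\OO(n)$ in both directions. An error of $2^{-2p}$ in each entry gives a total $2$-norm error below $\epsilon$.

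{\em Part 1.} A layer takes $\OO(n\log n)$ operations and $\OO(n)$ words, including the factors that depend on $m$. The other $\OO(n)$ factors are shared by all layers. By Appendix~\ref{appendix}, they require $\OO(n\log n)$ operations and $\OO(n)$ function values, and these values cost $\OO(n^2)$ operations in total.

{\em Part 2.} Choose a constant $c$ such that the storage in part 1 fits in $c$ columns of the array. We may assume that $n>c$. The layers $n-c<m\le n$ have only $\OO(1)$ spherical harmonic coefficients. In the forward direction, set these coefficients aside, and use their columns as storage while transforming all other layers.

Each of the last $c$ layers can be evaluated at a point in $\OO(n)$ operations and $\OO(1)$ words, by Eqs.~\eqref{eq:hyper}, \eqref{eq:R} and~\eqref{eq:sphere}. Since $k=\OO(1)$, all terms are at most $n^{\OO(1)}$. Evaluate the layer at $L$ equispaced angles, where $L=\OO(n)$ is a power of two greater than $2n$. Add the contribution of each sample to the $n+1$ Fourier coefficients, generating roots of unity by repeated multiplication. This takes $\OO(n^2)$ operations. In the reverse direction, treat these $c$ layers first. Their $\OO(1)$ inner products are given exactly by Fej\'er's quadrature rule with $L$ nodes, whose weights are explicit sums of $\OO(n)$ cosines. Their columns are then free.

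{\em Part 3.} An operation on words takes time $\OO(\Mul(p))$~\cite{BZ}. A Hankel product of length $s\le2^{\OO(p)}$ takes time $\OO(\Mul(sp))$, by packing the entries into integers~\cite{Schonhage}. By regularity, the arithmetic for one layer takes time $\OO(\Mul(np))$.

The movement of data takes time $\OO(np)$ per layer. Indeed, each local interpolation acts on contiguous vectors, which we copy to work tapes. The pairing in Lemma~\ref{lemma:transfer} is monotone, each sweep visits the levels in order and scans the panels of a level a bounded number of times, and the shared factors are stored in order of use. The same holds for the transposed steps.

The pre-computation uses $\OO(n^2)$ operations on words. Outside the summation of Taylor series and the Hankel products, it fetches $\OO(n)$ words, each by a scan of at most $\OO(np)$ cells. Its time is $\OO(n^2\Mul(p)+\Mul(np))=\OO(n\,\Mul(np))$.
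\end{proof}

\begin{corollary}
For expansions of bandwidth $n$ and $L^2$ norm at most one, synthesis and analysis with error $\epsilon$ on the grid $\theta_j=\pi j/(n+1)$, $0\le j\le n+1$, and $\varphi_k=\pi k/(n+1)$, $0\le k<2n+2$, take $\OO(n^2\log n)$ operations on words. With the samples listed meridian by meridian, they take $\OO(\Mul(n^2p))$ steps of a multitape Turing machine.
\end{corollary}
\begin{proof}
The symmetry $f(-\theta,\varphi+\pi)=f(\theta,\varphi)$ extends the samples to the torus. There they are related to the $g_j^m$ by a two-dimensional discrete Fourier transform. Bluestein's identity in both variables turns it into a two-dimensional convolution, and padding the rows with zeros turns that into one Hankel product of length $\OO(n^2)$. Apply Theorem~\ref{theorem:main} with tolerance $\epsilon/n^{\OO(1)}$, and note that $n\,\Mul(np)\le\Mul(n^2p)$.
\end{proof}

\begin{remark}
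The data occupy $\Theta(s)$ bits, where $s=n^2p$. The multiplication algorithm of Harvey and van der Hoeven~\cite{HvdH} gives a transform in $\OO(s\log s)$ steps. The preprint~\cite{OpenAI} states that one may take $\Mul(s)=\OO(s(\log s)^{1-c})$ with $c=2^{-182}$. With that algorithm, the transform takes $\OO(s(\log s)^{1-c})$ steps. Nothing else in this paper depends on~\cite{OpenAI}.
\end{remark}

\subsection{The disk and the triangle}

\begin{corollary}
For expansions of degree at most $n$ and inputs of $2$-norm at most one, the following conversions and their inverses can be computed with error $\epsilon$ in $\OO(n^2\log n)$ operations on words of $\OO(\log(n/\epsilon))$ bits, with $\OO(n)$ pre-computed words:
\begin{enumerate}
\item from orthonormal Zernike polynomials to Fourier--Chebyshev series in polar coordinates;
\item from the orthonormal Jacobi polynomials~\cite{Koornwinder} for the probability measure proportional to $x^\alpha y^\beta(1-x-y)^\gamma\ud x\ud y$ on the unit triangle, with fixed $\alpha,\beta,\gamma>-1$, to series in $T_i(1-2x)T_j(\frac{2y}{1-x}-1)$.
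\end{enumerate}
The constants depend only on the fixed parameters.
\end{corollary}
\begin{proof}
The radial part of the Zernike polynomial of order $m$ and degree $\abs{m}+2k$ is $\sqrt2R_k^{\abs{m}}(r)$ with parameters $(0,0)$. On the triangle, put $x=1-r^2$ and $y=r^2s^2$. The measure becomes the product of the measures $\nu$ with parameters $(\alpha,\beta+\gamma+1)$ in $r$ and $(\gamma,\beta)$ in $s$. With these parameters, the orthonormal polynomials are $R_{\ell-m}^{2m}(r)R_m^0(s)$ for $0\le m\le\ell\le n$, up to sign. The target basis is $T_{2i}(r)T_{2j}(s)$. We transform in $r$ for each $m$ and then in $s$ for each $i$, and reverse this order for the inverse. In both geometries, there are $\OO(n)$ applications of Theorem~\ref{theorem:Jacobi} with degree at most $2n$. They are counted as in part 1 of Theorem~\ref{theorem:main}.
\end{proof}

\section{Discussion}

On the sphere, the disk and the triangle, the accuracy needs to enter the cost of the connection problem only through the word size, as it does for the FFT. The algorithm is a reduction to convolutions with a constant loss in length and precision. We claim no lower bound.

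The constants that arise from the proofs are far too large for practical use, and we have not implemented the method. The local interpolations lose a constant multiple of $p$ bits, whereas the FFT loses only $\OO(\log n)$. We do not know whether the same operation count is possible with words of $\log_2(1/\epsilon)+\OO(\log n)$ bits. For an implementation, Theorem~\ref{theorem:factor} could be combined with conventional interpolation, which would still let all layers share one mesh.

Theorem~\ref{theorem:Jacobi} keeps $\alpha$ fixed, because the values~\eqref{eq:mu} are no longer polynomially bounded when it grows. Our results therefore do not cover two independently large Jacobi parameters, such as occur on the rotation group. Nor do they cover the deltoid, whose polynomials do not have the product form used here.

\appendix

\section{Generating the shared factors}\label{appendix}

\begin{theorem}
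The factors in Theorem~\ref{theorem:Jacobi} that do not depend on $m$ can be generated to working precision by $\OO(n)$ operations, elementary steps of total length $\OO(n)$, and $\OO(n)$ values of elementary functions. These values cost $\OO(n^2)$ operations in total.
\end{theorem}
\begin{proof}
The factors in Eqs.~\eqref{eq:shift} and~\eqref{eq:V} are running products and sums, and the $\nu_k$ come from their recurrence. The roots of unity for FFTs of dyadic size are obtained by square roots and products. If $p>n$, nothing else is needed.

Let $p\le n$. The factors of the cosine transforms are $\OO(n)$ exponentials. The algorithm uses Lemma~\ref{lemma:samerate} and Theorem~\ref{theorem:cosine} $\OO(K)$ times, and $Kp=\OO(n)$. It therefore suffices to spend $\OO(p)$ operations, function values and length on each use. The nodes, the values of $\phi_\delta$ and $\psi_\delta$, and the exponential and power factors each take $\OO(1)$ operations and function values. Division by a nonzero rate loses $\OO(p)$ bits. Three kinds of factors remain.
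\begin{enumerate}
\item {\em The numbers $W'(x_j)$ in Eq.~\eqref{eq:barycentric}.} Since $x_j-x_i=e^{\delta i/Q}\phi_\delta((j-i)/Q)$:
\[
W'(x_j)=e^{\delta((Q-1)/2-j/Q)}\prod_{k=1}^j\phi_\delta(k/Q)\prod_{k=1}^{Q-1-j}\phi_\delta(-k/Q).
\]
All partial products lie between $2^{-\OO(p)}$ and $2^{\OO(p)}$ in modulus.
\item {\em The numbers $W(y_i)$.} We have $1/W(y_i)=\sum_j[W'(x_j)(y_i-x_j)]^{-1}$, which is one application of the Cauchy matrix. By Eq.~\eqref{eq:separated}, $\abs{W(y_i)}$ also lies between $2^{-\OO(p)}$ and $2^{\OO(p)}$, so the reciprocals are accurate.
\item {\em The weights $\omega_l$.} The rule is exact on the polynomials $\binom{Ls}k$ for $k<L$, which means that:
\[
\sum_{l<L}\omega_l(1+y)^l\equiv\int_0^1(1+y)^{Ls}\ud s=\frac{(1+y)^L-1}{L\log(1+y)}\pmod{y^L}.
\]
The integral is analytic and at most $(3/2)^L$ on $\abs{y}\le\frac12$. A discrete Fourier transform of $L'\ge L$ samples on $\abs{y}=\frac14$ gives its first $L$ Taylor coefficients with aliasing error at most $2\cdot3^L2^{-L'}$. Thus $L'=\OO(p)$ suffices, and one shift~\eqref{eq:shift} with sign changes recovers the $\omega_l$.
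\end{enumerate}
After imaginary parts are reduced modulo $2\pi$, all exponentials have arguments of modulus $\OO(p)$. All logarithms have arguments of modulus $\asymp1$, which a bounded number of square roots brings close to one. Each function value, and the constant $\pi$, is therefore given by $\OO(p)$ terms of Taylor series, summed with words of $\OO(p)$ bits. The total is $\OO(np)=\OO(n^2)$ operations.
\end{proof}

\end{document}
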